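# THE NUMBER OF SECOND-ORDER CONES NEEDED TO APPROXIMATE THE SEMIDEFINITE CONE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iteration bounds for second-order cone optimization count the cones and ignore their dimensions. We ask whether a semidefinite constraint can be replaced by a few second-order cones of very large dimension. Let $N(k,\epsilon)$ be the least number of second-order cones in an extended formulation that approximates the positive semidefinite matrices of order $k$ and trace one within the factor $1+\epsilon$. For all $k\ge3$ and $\epsilon>0$ we prove

$$k^{-C}(1+1/\epsilon)^{ck}\le N(k,\epsilon)\le Ck^5(1+1/\epsilon)^{k},$$

with absolute constants $c,C>0$. The upper bound uses only linear inequalities. For fixed $\epsilon$, the lower bound raises Fawzi's bound $\exp(\Omega(\sqrt k))$ for linear formulations to the optimal $\exp(\Omega(k))$, and it still holds if semidefinite blocks of order up to a small multiple of $k/\log k$ are allowed.

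**Keywords:** Second-order Cone Optimization, Semidefinite Cone, Extended Formulation, Interior-point Method, Information Complexity.

**MSC:** 90C22, 90C25, 90C51.

## 1. INTRODUCTION

In second-order cone optimization (SOCO), a linear function is minimized over an affine section of a product $\mathcal K=\mathcal L^{n_1}\times\cdots\times\mathcal L^{n_N}$, where

$$\mathcal L^n:=\{x\in\mathbf R^n:\ x_1\ge\|x_{2:n}\|\}.$$

In semidefinite optimization, the cone $\mathbf S^k_+$ of real positive semidefinite matrices of order $k$ takes the place of $\mathcal K$. We compare the two classes by means of the sets of symmetric matrices

$$\mathcal D_k:=\{X:\ \mathrm{tr}X=1,\ X\succeq0\},\qquad \mathcal D_k(\epsilon):=\Big\{X:\ \mathrm{tr}X=1,\ X\succeq-\frac{\epsilon}{k}I\Big\}.$$

The second set is the first one dilated by the factor $1+\epsilon$ about its center $I/k$. We call $\mathcal C$ an *$\epsilon$-approximation* of $\mathcal D_k$ if $\mathcal D_k\subseteq\mathcal C\subseteq\mathcal D_k(\epsilon)$.

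Feasible interior-point methods with Nesterov-Todd scaling [20] need $O(\sqrt N)$ iterations per digit of accuracy for SOCO. The full-step infeasible method of Roos [21] was carried over to SOCO by Zangiabadi, Gu and Roos [26]. Kheirfam [16] gave a variant with another feasibility step and $O(N)$ iterations per digit. None of these rates involves the dimensions $n_j$. Thus, as far as the iteration bound is concerned, a modeller may use cones of any dimension for free. It is natural to ask how far this freedom extends the reach of SOCO, and in particular whether it gives access to semidefinite constraints.

Exact representations do not exist. Fawzi [11] proved this for $\mathbf S^3_+$, and Averkov [3] and Saunderson [22] extended his theorem. These results leave room for good approximations: $\mathcal L^n$ has no exact linear representation, yet Ben-Tal and Nemirovski [5] approximate it with $O(n\log(1/\epsilon))$ linear inequalities. Second-order cone approximations of $\mathbf S^k_+$ are in fact used in computation [1].

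For linear extended formulations of $\epsilon$-approximations, the work of Braun et al. [6] gives exponential lower bounds when $\epsilon$ is inverse polynomial in $k$. For fixed $\epsilon$, Fawzi [12] proved the lower bound $\exp(\Omega(\sqrt k))$, against the upper bound $\exp(O(k))$ of Aubrun and Szarek [2]. Song and Parrilo [23] obtained $\exp(\Omega(\min\{\sqrt k,k/r\}))$ for formulations with semidefinite blocks of order $r$. For second-order cone formulations of combinatorial problems, see [13] and the recent preprint [27]. The bounds of [6, 12, 23] can be applied to SOCO by splitting each cone into three-dimensional ones. They then bound $n_1+\cdots+n_N$, and not $N$.

In this paper we determine the least number $N(k,\epsilon)$ of second-order cones, of unrestricted dimensions, in a formulation of an $\epsilon$-approximation. Up to factors polynomial in $k$,

$$N(k,\epsilon)=(1+1/\epsilon)^{\Theta(k)}\qquad\text{uniformly for }k\ge3,\ \epsilon>0 .$$

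To our knowledge, this is new even for linear formulations. If semidefinite blocks of order at most $r\geq 2$ are also allowed, we prove

$$\log N\ge ck\log(1+1/\epsilon)-Cr\log(k+k/\epsilon).$$

As usual for extended formulations, the formulation describes the set and does not depend on an objective function.

The proof has three steps. First, a second-order cone of any dimension is shown to carry only logarithmically many bits of information. Second, a variance inequality shows that constant accuracy requires $\Omega(k)$ bits. Third, about $\log(1/\epsilon)$ copies of the constant-accuracy problem are placed at different scales in the same $k$ coordinates, and their costs are shown to add. Small values of $k$ are treated separately by Fourier analysis.

Several ideas come from earlier work. Information-theoretic bounds for extended formulations are due to Braverman and Moitra [8] and Braun and Pokutta [7], and the addition of information costs follows Bar-Yossef et al. [4]. Our variance inequality is a second-moment relative of the anti-concentration theorems of Chakrabarti and Regev [10] and Vidick [24]. Identity (4) below is a Gaussian form of the Kochen-Specker model of a qubit [17]. Fourier estimates for matrices of points and lines, like the one in Section 4.4, were used by Hatami, Hosseini and Lovett [15].

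Section 2 collects definitions and standard tools. Section 3 proves the upper bound and removes the dimensions of the cones. Section 4 contains the lower bounds and the main theorem, and Section 5 has some closing remarks.

## 2. PRELIMINARIES

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For a function on a finite set, $\mathrm{av}$ denotes its uniform average.

Let $r\ge2$. An *$(N,r)$-formulation* of a set $\mathcal C$ is a representation

$$\mathcal C=\{\Pi(w):\ w\in E,\ \mathcal A(w)\in\mathcal K^1\times\cdots\times\mathcal K^N\}.$$

Here $N\ge1$, $E$ is a finite-dimensional affine space, and $\Pi$ and $\mathcal A$ are affine maps with arbitrary real coefficients. Each $\mathcal K^j$ is a second-order cone of any dimension or a semidefinite cone of order at most $r$. Linear equations are absorbed in $E$ and are not counted. A linear inequality is the cone $\mathcal L^1$.

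Since $\mathbf S^1_+$ and $\mathbf S^2_+$ are isometric to $\mathcal L^1$ and $\mathcal L^3$, the case $r=2$ is exactly that of second-order cone formulations. Thus $N(k,\epsilon)$ is the least $N$ for which some $\epsilon$-approximation of $\mathcal D_k$ has an $(N,2)$-formulation.

By a *term* we mean a function $R(x,y)=\langle\phi(x),\phi'(y)\rangle$, where $\phi$ and $\phi'$ take values in a single cone of one of these two kinds.

**Lemma 2.1.** (cf. [25, 14]) *Let $\mathcal C\subseteq\mathcal D_k(\epsilon)$ have an $(N,r)$-formulation. Let $y$ range over the unit ball of $\mathbf R^k$, and let $x$ range over the vectors $\tau\hat x$ with $0\le\tau\le1$ and $\hat x\hat x^T\in\mathcal C$. Then*

$$(x^Ty)^2+\epsilon/k\tag{1}$$

*is a sum of at most $N+2$ terms.*

*Proof.* Replace $\mathcal K=\prod_j\mathcal K^j$ by its smallest face containing $\mathcal A(E)\cap\mathcal K$, and replace $E$ by the preimage of the span of this face. Every nonzero factor of the face is again a cone of an admissible kind, self-dual in its span. The formulation is now strictly feasible.

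The affine function $w\mapsto y^T\Pi(w)y+\epsilon/k$ is nonnegative at all feasible $w$. By conic duality, it equals $\langle\mathcal A(w),\phi'(y)\rangle+\mu(y)$ on $E$, with $\phi'(y)\in\mathcal K$ and $\mu(y)\ge0$. Evaluating at a feasible $w$ with $\Pi(w)=\hat x\hat x^T$ writes $(\hat x^Ty)^2+\epsilon/k$ as a sum of $N+1$ terms. Multiply by $\tau^2$ and add the term $(1-\tau^2)\epsilon/k$. □

For an $\epsilon$-approximation, both $x$ and $y$ range over the whole unit ball. We may also increase $\epsilon$ in (1), since $\mathcal D_k(\epsilon)$ grows with $\epsilon$.

The next lemma is an averaged form of the rescaling of factorizations in [9].

**Lemma 2.2.** *Let $R$ be a nonzero term on a finite set $\mathcal X\times\mathcal Y$.*

(i) *If its cone is a second-order cone, then*

$$R(x,y)=\alpha(x)\beta(y)\big(1+\eta(x)^T\eta'(y)\big),\tag{2}$$

*where $\eta(x),\eta'(y)$ are unit vectors, $\alpha,\beta\ge0$ and $\mathrm{av}\,\alpha\cdot\mathrm{av}\,\beta=\mathrm{av}\,R$.*

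(ii) *If its cone is semidefinite, then $R=\mathrm{tr}(\Phi(x)\Phi'(y))$ with positive semidefinite matrices of no larger order and $\mathrm{av}\,\Phi=I$.*

*Proof.* (i) Let $\bar\phi=\mathrm{av}\,\phi$. If $\bar\phi$ is a boundary point, all $\phi(x)$ lie on one ray. Then $R=\alpha(x)\beta(y)$, and we take constant orthogonal vectors $\eta,\eta'$.

Otherwise, let $G$ be the quadratic representation of $\bar\phi^{-1/2}$. It is a symmetric automorphism of the cone with $G\bar\phi=(1;0;\ldots;0)$. Write $G\phi=\alpha\,(1;\eta)$ and $G^{-1}\phi'=\beta\,(1;\eta')$ with $\|\eta\|,\|\eta'\|\le1$. Then (2) holds, $\mathrm{av}\,\alpha=1$ and $\mathrm{av}\,R=\mathrm{av}\,\beta$. Two extra coordinates, one used by $\eta$ and the other by $\eta'$, make these vectors of unit length.

(ii) The range of each $\phi(x)$ lies in the range of $\bar\phi$. Compress both factors to that range, and apply the congruences by $\bar\phi^{-1/2}$ and $\bar\phi^{1/2}$, respectively. □

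We write $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. For a random $u\in\{\pm1\}^q$ and a discrete random variable $F$, define the *deficiency*

$$\Delta(u\mid F):=q\log2-H(u\mid F)\in[0,q\log2].$$

It obeys the chain rule and does not decrease when more is conditioned on. A subscript indicates the underlying distribution.

**Lemma 2.3.** *Let $P,G,G'$ be distributions of $(u,F)$.*

(i) *If $P=(1-\lambda)G+\lambda G'$ with $0\le\lambda\le1$, then $\Delta_P(u\mid F)\le\Delta_G(u\mid F)+\lambda q$.*

(ii) *If $G\le\Theta P$ pointwise, then $\Delta_G(u\mid F)\le\Theta\,(\Delta_P(u\mid F)+1)$.*

*Proof.* For a mixture as in (i), let $\iota$ indicate the component. We have $H(u\mid F,\iota)\le H(u\mid F)\le H(u\mid F,\iota)+\log2$, that is,

$$\Delta_P\le(1-\lambda)\Delta_G+\lambda\Delta_{G'}\le\Delta_P+\log2.$$

The first inequality gives (i). The second gives (ii), with $1-\lambda=1/\Theta$. □

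We also use two classical results.

**Lemma 2.4.** (Theorem 10.2.4 in [18]) *Consider a family of measurable subsets of a probability space, of VC-dimension at most $d$, where $d\ge2$. For every $\rho\ge2$, some set of at most $Cd\rho\log\rho$ points meets all members of the family of probability at least $1/\rho$.*

**Lemma 2.5.** (The large sieve [19]) *If the real numbers $\theta_j$ are at mutual distance at least $\delta>0$ modulo one, then the matrix with entries $e^{2\pi\mathrm i\theta_jv}$, $1\le v\le n$, has squared spectral norm at most $n+1/\delta$.*

## 3. REMOVING THE DIMENSIONS OF THE CONES

### 3.1. A Polyhedral Formulation

We start with the upper bound, because it is also needed for the lower bound with semidefinite blocks. For fixed $\epsilon$, a bound of this order is in [2].

**Proposition 3.1.** *For $k\ge3$ and $\epsilon>0$ there are at most $Ck^5(1+2/\epsilon)^{k/2}$ unit vectors $x_j\in\mathbf R^k$ such that, for symmetric $X$,*

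$$x_j^TXx_j\ge0\ \text{ for all }j\quad\Longrightarrow\quad X+\frac\epsilon k(\mathrm{tr}X)I\succeq0.\tag{3}$$

*Proof.* Suppose that $X$ violates the conclusion. Then $\lambda_{\min}(X)<0$, and after scaling, $\lambda_{\min}(X)=-1$ and $\mathrm{tr}X<k/\epsilon$. Let $z$ be a corresponding unit eigenvector. Write a uniformly random unit vector as $x=\pm z\cos\vartheta+w\sin\vartheta$, where $\vartheta\in[0,\pi/2]$ and $w$ is an independent uniform unit vector orthogonal to $z$. Then

$$x^TXx=-1+(1+w^TXw)\sin^2\vartheta .$$

The variable $1+w^TXw$ is nonnegative, with mean less than $1+b$, where $b=(k/\epsilon+1)/(k-1)$. By Markov's inequality, it is less than $1+2b$ with probability at least $b/(1+2b)\ge1/(k+1)$.

The density of $\vartheta$ is proportional to $\sin^{k-2}\vartheta$, whose integral over $[0,\pi/2]$ is at most one. Hence $\Pr[\sin\vartheta\le s]\ge s^{k-1}/(k-1)$ for $0\le s\le1$. Since $1+2b\le\frac{k+1}{k-1}(1+2/\epsilon)$, we obtain

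$$\Pr[x^TXx<0]\ge k^{-2}(1+2b)^{-(k-1)/2}\ge\frac1\rho,\qquad\rho:=3k^2(1+2/\epsilon)^{(k-1)/2}.$$

The sets $\{x:x^TXx<0\}$ are the negativity sets of a linear space of functions of dimension at most $k^2$, so their VC-dimension is at most $k^2$. Apply Lemma 2.4 and use $\log\rho\le2k\rho^{1/(2k)}$. □

### 3.2. A Label That Carries Little Information

A *product* is a function $f(x)f'(y)$ with $f,f'\ge0$. After a small perturbation, we decompose a sum of terms into products. The number of products is not controlled. What we control is the information revealed by choosing one of them.

**Lemma 3.2.** *Let $M$ be a positive function on a finite set $\mathcal X\times\mathcal Y$. Suppose that $M$ is a sum of at most $N+2$ terms, whose semidefinite cones have order at most $r$. Let $0<\delta\le1$. Then there are finitely many products $F_\omega$ whose sum $M'$ satisfies*

$$M'\ge M,\qquad\mathrm{av}\,M'=(1+\delta)\,\mathrm{av}\,M,$$

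*and which have the following property. Let $(x,y)$ have any distribution, and draw a label $W$ with $\Pr[W=\omega\mid x,y]=F_\omega(x,y)/M'(x,y)$. Then*

$$I(x,y;W)\le\Lambda:=\log N+Cr\log(2/\delta).$$

*Proof.* For each nonzero term $R$ we construct products $F_\omega$ and a positive probability vector $(p_\omega)$ such that $R'=\sum F_\omega$ satisfies

$$R'\ge R,\qquad\mathrm{av}\,R'=(1+\delta)\,\mathrm{av}\,R,\qquad\sum_\omega F_\omega^2/p_\omega\le B\,R'^2,$$

where $\log B\le Cr\log(2/\delta)$.

First let $R$ be of the form (2), and put $R'=R+\delta\alpha\beta$. For a standard Gaussian vector $g$ and unit vectors $\eta,\eta'$,

$$1+\eta^T\eta'=\sqrt{8\pi}\;\mathbf E\big[(g^T\eta)_+\,\mathbf 1\{g^T\eta'>0\}\big].\tag{4}$$

Indeed, $2(g^T\eta)_+=|g^T\eta|+g^T\eta$. The integrals of these two summands over $\{g^T\eta'>0\}$ are $1/\sqrt{2\pi}$ and $\eta^T\eta'/\sqrt{2\pi}$.

Partition the Gaussian space according to the signs of $g^T\eta'(y)$, $y\in\mathcal Y$. For each of the finitely many cells $\omega$ of positive probability, put $p_\omega=\Pr(\omega)/2$ and

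$$F_\omega(x,y)=\sqrt{8\pi}\,\alpha(x)\,\mathbf E\big[(g^T\eta(x))_+\mathbf 1_\omega\big]\cdot\beta(y)\,\mathbf 1\{g^T\eta'(y)>0\text{ on }\omega\}.$$

By (4), these products sum to $R$. Add the product $\delta\alpha\beta$, with weight $p_\omega=1/2$. The Cauchy-Schwarz inequality and $\mathbf E(g^T\eta)_+^2=1/2$ give

$$\sum_\omega F_\omega^2/p_\omega\le(8\pi+2\delta^2)\alpha^2\beta^2\le28\,\delta^{-2}R'^2 .$$

Next let $R$ be as in Lemma 2.2(ii), of order $r'$. The case $r'\le2$ has just been treated. For $r'\ge3$, put

$$\Phi_\delta=\Phi+\frac{\delta}{r'}(\mathrm{tr}\,\Phi)I,\qquad R'=\mathrm{tr}(\Phi_\delta\Phi').$$

Take the vectors $x_j$ of Proposition 3.1 for $(r',\delta)$. By (3), $\mathrm{tr}(\Phi_\delta X)\ge0$ whenever all $x_j^TXx_j\ge0$. By Farkas' lemma, each $\Phi_\delta(x)$ is a nonnegative combination of the matrices $x_jx_j^T$. So $R'$ is a sum of at most $Cr^5(1+2/\delta)^{r/2}$ products, and uniform weights $p_\omega$ suffice.

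Finally, collect the products of all terms and divide the weights by the number of terms. Then $\sum_\omega F_\omega^2/p_\omega\le(N+2)BM'^2$. Mutual information is at most the mean relative entropy of the conditional law of $W$ with respect to any fixed law. Hence, by Jensen's inequality,

$$I(x,y;W)\le\mathbf E\sum_\omega\frac{F_\omega}{M'}\log\frac{F_\omega}{p_\omega M'}\le\log\big((N+2)B\big).\qquad\square$$

## 4. LOWER BOUNDS

### 4.1. Two Variance Estimates

We first show that independent sign vectors of almost full entropy cannot have an inner product of noticeably reduced variance.

**Lemma 4.1.** *Let $(u,\zeta)$ and $(v,\zeta')$ be independent random pairs, with $u,v\in\{\pm1\}^q$ and $\zeta,\zeta'\in\mathbf R^q$. Suppose that $\|\zeta\|,\|\zeta'\|\le\kappa\sqrt q$, where $0\le\kappa\le1$. Then*

$$\mathrm{Var}\big((u+\zeta)^T(v+\zeta')\big)\ge q-4\big(\Delta(u)+\Delta(v)\big)-6\kappa q.$$

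*Proof.* Let $\mu_l=\mathbf E[u_l\mid u_1,\ldots,u_{l-1}]$ and $b=\mathbf E\|\mu\|^2$. A random sign with mean $\mu_l$ has deficiency at least $\mu_l^2/2$, so the chain rule gives $b\le2\Delta(u)$.

The coordinates of $w=u-\mu$ are martingale differences. Therefore $\mathbf Ew=0$ and

$$D:=\mathbf Eww^T=\mathrm{diag}(1-\mathbf E\mu_l^2)\preceq I.$$

By Bessel's inequality, $\|\mathbf E\,fw^T\|_F^2\le\mathbf E\|f\|^2$ for every random vector $f$. Write $\mathbf E(u+\zeta)w^T=D+J+L$, where $J=\mathbf E\mu w^T$ and $L=\mathbf E\zeta w^T$. Then $J$ has zero diagonal, and

$$\|J\|_F^2\le b,\qquad\|D+J\|_F\le\sqrt q,\qquad\|L\|_F\le\kappa\sqrt q.$$

Define $b',w',D',J',L'$ in the same way from $(v,\zeta')$.

Let $S=(u+\zeta)^T(v+\zeta')$ and $S_0=w^Tw'$. By independence, $\mathbf ES_0=0$, $\mathbf ES_0^2=\mathrm{tr}(DD')$ and

$$\mathbf E\,SS_0=\langle D+J+L,\ D'+J'+L'\rangle\ge\mathrm{tr}(DD')-\sqrt{bb'}-3\kappa q.$$

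Since $\mathrm{Var}(S-S_0)\ge0$ and $\mathrm{tr}(DD')\ge q-b-b'$, it follows that

$$\mathrm{Var}\,S\ge2\,\mathbf E\,SS_0-\mathbf ES_0^2\ge q-2(b+b')-6\kappa q.\qquad\square$$

Reweighting by a shifted square, on the other hand, does reduce the variance.

**Lemma 4.2.** *Let $s$ be a symmetric random variable with $\mathbf Es^2=\sigma^2>0$ and $\mathbf Es^4\le3\sigma^4$. Let $\gamma\ge0$ and $a^2\ge3(\sigma^2+\gamma)$. If the law of $s$ is reweighted in proportion to $(s+a)^2+\gamma$, its variance becomes at most $\sigma^2-3\sigma^4/(4a^2)$.*

*Proof.* The normalizing constant is $Z=a^2+\sigma^2+\gamma\le4a^2/3$. The new mean is $2a\sigma^2/Z$, and the new second moment is at most $\sigma^2+2\sigma^4/Z$. So the variance is at most $\sigma^2-2\sigma^4(2a^2-Z)/Z^2$. It remains to insert the bound on $Z$. □

The moment condition holds for a sum of independent symmetric variables if it holds for each of them.

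### 4.2. Low Accuracy

In this range it is enough that $\mathcal C$ contains the normalized cut matrices.

**Proposition 4.3.** *Let $k\ge3$ and $\epsilon\ge1$. Suppose that $\mathcal C\subseteq\mathcal D_k(\epsilon)$ contains $xx^T/k$ for all $x\in\{\pm1\}^k$. Then every $(N,r)$-formulation of $\mathcal C$ satisfies*

$$\log N\ge ck/\epsilon-Cr\log k.$$

*Proof.* Let $q=\lfloor k/2\rfloor$, so that $k\le3q$. If $12\epsilon>q$, the assertion is trivial. Otherwise $a:=\sqrt{12q\epsilon}\le q$. For $u,v\in\{\pm1\}^q$, take

$$x=\frac1{\sqrt k}(u;\mathbf 1),\qquad y=\frac1{\sqrt k}\Big(v;\frac a{k-q}\mathbf 1\Big),$$

where $\mathbf 1$ is the all-one vector of length $k-q$. Put $s=u^Tv$. By Lemma 2.1, $M(u,v)=(s+a)^2+k\epsilon$ is a sum of at most $N+2$ terms. Apply Lemma 3.2 with $\delta=q^{-2}$.

Let $Q$ and $Q'$ be the distributions of $(u,v)$ proportional to $M$ and $M'$. Then $Q'$ is a mixture of $Q$ and another distribution, the latter of weight at most $q^{-2}$. Lemma 4.2 with $\sigma^2=q$, together with $|s|\le q$, gives

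$$\mathrm{Var}_{Q'}(s)\le\mathrm{Var}_Q(s)+4\le q-\frac q{16\epsilon}+4.\tag{5}$$

Under $Q'$, the probability of $(u,v,W=\omega)$ is proportional to $F_\omega(u,v)$. Hence $u$ and $v$ are independent given $W$. By the law of total variance and Lemma 4.1 with $\kappa=0$,

$$\mathrm{Var}_{Q'}(s)\ge q-4\Delta_{Q'}(u,v\mid W)\ge q-4\Delta_{Q'}(u,v)-4\Lambda.\tag{6}$$

Since $\max M/\min M\le1+k$, we have $\Delta_Q(u,v)\le\log(1+k)$. Lemma 2.3(i) then gives $\Delta_{Q'}(u,v)\le\log(1+k)+2$. Also $\Lambda\le\log N+Cr\log k$. Comparing (5) and (6) finishes the proof. □

### 4.3. High Accuracy

We now run the preceding argument at many scales, with one label serving all of them. Fix

$$K=2000,\qquad\kappa=\frac1{K-1},\qquad\epsilon_0=\frac1{256K^2}.$$

Throughout this subsection, $k\ge3$, $\epsilon\le\epsilon_0$, and an $\epsilon$-approximation of $\mathcal D_k$ has an $(N,r)$-formulation. Let $m\ge1$ be the largest integer with $256K^{2m}\epsilon\le1$. Put

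$$q=k-1,\qquad h=\lceil\sqrt q\,\rceil,\qquad a=4h,$$

$$\Gamma=K^{-m}\mathbf Z,\qquad\mathcal Z=\Gamma\cap[-3K^mq,\,3K^mq].$$

Note that $h\le q\le h^2\le4q$ and $|\mathcal Z|\le7qK^{2m}$.

Let $u=(u^1,\ldots,u^m)$ and $v=(v^1,\ldots,v^m)$ be sequences of vectors in $\{\pm1\}^q$, and let $z\in\mathcal Z$. Define

$$U=\sum_{j=1}^mK^{-j}u^j,\qquad V=\sum_{j=1}^mK^{j}v^j,\qquad t=U^TV+z\in\Gamma.$$

We have $\|U\|\le\sqrt q$ and $\|V\|\le2K^m\sqrt q$. So the vectors

$$x=\frac1{4\sqrt q}\Big(U;\frac z{K^m\sqrt q}\Big),\qquad y=\frac1{4K^m\sqrt q}\big(V;K^m\sqrt q\big)$$

lie in the unit ball of $\mathbf R^k$, and $x^Ty=t/(16qK^m)$. Since $(16qK^m)^2\epsilon/k\le q$, Lemma 2.1, with $\epsilon$ increased if necessary, shows that

$$M\big((u,z),v\big):=t^2+q$$

is a sum of at most $N+2$ terms. Moreover, $M\le26q^2K^{2m}$. Apply Lemma 3.2 with $\delta=1/(182q^4K^{4m})$. This gives $M'$ and a label $W$ with

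$$\Lambda\le\log N+Cr(m+\log k).\tag{7}$$

In every distribution below, $W$ is drawn from $(u,z,v)$ by the rule of that lemma.

Fix a scale $i\in\{1,\ldots,m\}$. Split $U=U^{<i}+U^{\ge i}$ and $V=V^{\le i}+V^{>i}$ according to the summation index. Then $t=s+A+B$, where

$$s=(U^{\ge i})^TV^{\le i},\qquad A=z+U^TV^{>i},\qquad B=(U^{<i})^TV^{\le i}.$$

Furthermore,

$$s=(u^i+\zeta)^T(v^i+\zeta'),\qquad\zeta=\sum_{j>i}K^{i-j}u^j,\quad\zeta'=\sum_{j<i}K^{j-i}v^j.\tag{8}$$

All coordinates of $\zeta$ and $\zeta'$ are at most $\kappa$ in absolute value. In particular, $|s|\le2q$.

Define a distribution $P_i$ as follows. Choose $u$ and $v$ uniformly, and choose $\xi,\xi'$ uniformly in $\Gamma\cap[-h,h]$, all independently. Determine $z$ by

$$t=s+a+\xi+\xi'.\tag{9}$$

Then $|t|\le8q$, so $z\in\mathcal Z$. Let $Q_i$ and $Q_i'$ be $P_i$ reweighted in proportion to $M$ and $M'$, respectively. By (9), we may define

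$$o:=A-\xi=a+\xi'-B,\qquad O_i:=(u^{<i},v^{>i},o),\tag{10}$$

where $u^{<i}=(u^j)_{j<i}$ and $v^{>i}=(v^j)_{j>i}$.

The next lemma shows that every scale costs a constant fraction of $q$ in entropy.

**Lemma 4.4.** *For each $i$,*

$$\Delta_{Q_i'}(u^i\mid O_i,W)+\Delta_{Q_i'}(v^i\mid O_i,W)\ge\frac q{800}-4.$$

*Proof.* Under $P_i$, the variable $s$ is a sum of $q$ independent symmetric summands. Each has second moment between $1$ and $(1+\kappa^2)^2$, and absolute value at most $(1+\kappa)^2$. Hence $\sigma^2=\mathbf E_{P_i}s^2$ satisfies $q\le\sigma^2\le(1+\kappa)q$, and $\mathbf E_{P_i}s^4\le3\sigma^4$.

By (9), $\mathbf E_{P_i}[M\mid s]=(s+a)^2+\gamma$ for a constant $\gamma\le q+2h^2$. Since $3(\sigma^2+\gamma)\le15h^2\le a^2\le64q$, Lemma 4.2 yields

$$\mathrm{Var}_{Q_i}(s)\le(1+\kappa)q-q/100.$$

The law of $(u,z,v)$ under $P_i$ is at most $|\mathcal Z|$ times the uniform law. Thus $\mathbf E_{P_i}(M'-M)\le|\mathcal Z|\,\delta\max M\le1/q$, while $\mathbf E_{P_i}M\ge q$. It follows that

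$$Q_i'=(1-\lambda)Q_i+\lambda\tilde Q_i,\qquad0\le\lambda\le q^{-2},\tag{11}$$

for some distribution $\tilde Q_i$. As $|s|\le2q$, we get

$$\mathrm{Var}_{Q_i'}(s)\le(1+\kappa)q-q/100+16.\tag{12}$$

For fixed $u,v$, the correspondence between $(\xi,\xi')$ and $(z,o)$ is one-to-one. So the $Q_i'$-probability of $(u,z,v,o,W=\omega)$ is proportional to

$$\mathbf 1\{|A-o|\le h\}\ \mathbf 1\{|B+o-a|\le h\}\ F_\omega\big((u,z),v\big).$$

Once $O_i$ is fixed, $A$ depends only on $(u^i,\ldots,u^m,z)$, and $B$ depends only on $(v^1,\ldots,v^i)$. These two groups of variables are therefore independent given $(O_i,W)$. By (8), Lemma 4.1 and the law of total variance,

$$\mathrm{Var}_{Q_i'}(s)\ge q-6\kappa q-4\big(\Delta_{Q_i'}(u^i\mid O_i,W)+\Delta_{Q_i'}(v^i\mid O_i,W)\big).$$

Compare this with (12) and use $7\kappa\le1/200$. □

To add these costs, we transfer them to a distribution $P$ that does not depend on $i$. Under $P$, the sequences $u,v$ are uniform and $t$ is uniform in $\Gamma\cap[-Kh,Kh]$, all independently, and $z=t-U^TV\in\mathcal Z$. Put

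$$d_i=\Delta_P(u^i\mid u^{<i},v,W),\qquad d_i'=\Delta_P(v^i\mid v^{>i},u,z,W).$$

**Lemma 4.5.** *For each $i$,*

$$d_i+d_i'\ge\frac q{1000K^3}-3.$$

*Proof.* By (9), $(\mathbf E_{P_i}t^4)^{1/4}\le3^{1/4}\sigma+6h\le8h$. Also $\mathbf E_{P_i}M\ge a^2=16h^2$. Hence

$$\mathbf E_{Q_i}t^2\le\frac{(8h)^4+q(8h)^2}{16h^2}\le260h^2,\qquad Q_i(|t|>Kh)\le\frac{260}{K^2}<10^{-4}.$$

Let $G$ be $Q_i$ conditioned on $|t|\le Kh$. By (11), $Q_i'$ is a mixture of $G$ and another distribution, the latter of weight at most $10^{-4}+q^{-2}$.

Extend $P$ by a variable $\xi'$, uniform in $\Gamma\cap[-h,h]$ and independent of everything else. We claim that

$$G\le K^3P\quad\text{as distributions of }(u,v,t,\xi',W).\tag{13}$$

Given $(u,v,\xi')$, the variable $t$ is uniform on $2hK^m+1$ points under $P_i$, and on at most $K$ times as many points under $P$. So $P_i\le KP$ on the event $|t|\le Kh$. On this event, reweighting by $M$ multiplies probabilities by at most $(K^2h^2+q)/(16h^2)\le K^2/2$. Conditioning multiplies them by at most two. The rule for drawing $W$ is the same on both sides, and (13) follows.

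By the second expression for $o$ in (10), $O_i$ is a function of $(u^{<i},v,\xi')$. Both parts of Lemma 2.3 now give

$$\Delta_{Q_i'}(u^i\mid O_i,W)\le\Delta_{Q_i'}(u^i\mid u^{<i},v,\xi',W)\le K^3(d_i+1)+10^{-4}q+1.$$

Here $\xi'$ has been dropped from the conditioning under $P$, by independence.

By the first expression in (10), $O_i$ is also a function of $(v^{>i},u,z,\xi)$. The same argument, with $\xi$ in place of $\xi'$, gives

$$\Delta_{Q_i'}(v^i\mid O_i,W)\le K^3(d_i'+1)+10^{-4}q+1.$$

Add the two inequalities and apply Lemma 4.4. □

**Proposition 4.6.** *For $k\ge3$ and $0<\epsilon\le\epsilon_0$, every $(N,r)$-formulation of an $\epsilon$-approximation of $\mathcal D_k$ satisfies*

$$\log N\ge ck\log(1/\epsilon)-Cr\log(k/\epsilon).$$

*Proof.* Under $P$, the sequences $u$ and $v$ are uniform and independent. The chain rule and Lemma 3.2 give

$$\sum_{i=1}^md_i=I(u;W\mid v)\le\Lambda,$$

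$$\sum_{i=1}^md_i'=I(v;z\mid u)+I(v;W\mid u,z)\le\log|\mathcal Z|+\Lambda.$$

By Lemma 4.5,

$$m\Big(\frac q{1000K^3}-3\Big)\le2\Lambda+\log(7qK^{2m}).$$

It remains to use (7) and $c\log(1/\epsilon)\le m\le\log(1/\epsilon)$. □

### 4.4. Small Orders

Proposition 4.6 gives nothing when $k$ is below an absolute constant. For second-order cones, the next result covers this range.

**Proposition 4.7.** *For $k\ge3$ and $0<\epsilon\le1/2$,*

$$N(k,\epsilon)\ge\frac{c\,\epsilon^{-1/4}}{\log(1/\epsilon)}.$$

*Proof.* Write $N=N(k,\epsilon)$ and $n=\lfloor(100\epsilon)^{-1/2}\rfloor$. Since $N\ge1$, we may assume that $n$ is large. Consider the sets of integer pairs

$$\mathcal X=\{(u,z):1\le u\le n,\ 1\le z\le n^2\},\qquad\mathcal Y=\{(v,w):1\le v\le n,\ |w|\le4n^2\},$$

and put $t=uv+z+w$. Then $|\mathcal X|=n^3$ and $|\mathcal Y|\le9n^3$. The vectors $\frac12(u/n;z/n^2;1)$ and $\frac15(v/n;1;w/n^2)$, padded with zeros, lie in the unit ball and have inner product $t/(10n^2)$. By Lemma 2.1, $M=t^2+n^2$ is a sum of at most $N+2$ second-order cone terms.

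Let $\psi(t)=-1$ for $0<t\le n$, $\psi(t)=1$ for $n<t\le2n$, and $\psi(t)=0$ otherwise. Each value $0<t\le2n$ occurs exactly $n^4$ times in $\mathcal X\times\mathcal Y$, and $M\le5n^2$ there. Summing over $\mathcal X\times\mathcal Y$, we obtain

$$\sum\psi M\ge2n^7,\qquad\sum|\psi|M\le10n^7.\tag{14}$$

We first show that the $\mathcal X\times\mathcal Y$ matrix $\Psi=(\psi(t))$ has spectral norm at most $14n^{3/2}$. Letting $z,w$ range over $\mathbf Z$ and using Plancherel's theorem, we have

$$\|\Psi\|\le\sup_{0<|\theta|\le1/2}|\hat\psi(\theta)|\,\|T_\theta\|,\qquad T_\theta=(e^{2\pi\mathrm i\theta uv})_{u,v=1}^n,$$

where

$$|\hat\psi(\theta)|=\frac{2\sin^2\pi n\theta}{|\sin\pi\theta|}\le\min\{\pi^2n^2|\theta|,\ 1/|\theta|\}.$$

For $u$ in a group of at most $1/|\theta|$ consecutive integers, the numbers $\theta u$ are $|\theta|$-separated modulo one. If $|\theta|\le1/n$, one group suffices, and Lemma 2.5 gives $\|T_\theta\|^2\le2/|\theta|$. Otherwise at most $3n|\theta|$ groups suffice, and $\|T_\theta\|^2\le6n^2|\theta|$. The norm bound follows in both cases. Applied coordinatewise, it gives for vector-valued functions $f,f'$

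$$\Big|\sum\psi\,\langle f,f'\rangle\Big|\le14n^{3/2}\Big(\sum_{\mathcal X}\|f\|^2\Big)^{1/2}\Big(\sum_{\mathcal Y}\|f'\|^2\Big)^{1/2}.\tag{15}$$

Now take a nonzero term and write it, by Lemma 2.2, as $R=\alpha\beta d$, where $d=\frac12\|\eta+\eta'\|^2\le2$. Let $\alpha^*,\beta^*$ be the maxima of $\alpha,\beta$. Then

$$\alpha^*\beta^*\le|\mathcal X||\mathcal Y|\max M\le333n^{10}.$$

Put $\ell=\lceil\log_2(333n^{10})\rceil$. Partition $\mathcal X$ into the classes $\mathcal X_i=\{2^{-i-1}\alpha^*<\alpha\le2^{-i}\alpha^*\}$, $0\le i<\ell$, and $\mathcal X_\ell=\{\alpha\le2^{-\ell}\alpha^*\}$. Partition $\mathcal Y$ in the same way using $\beta$. On $\mathcal X_i\times\mathcal Y_j$, put

$$\mu=2^{-i-j}\alpha^*\beta^*,\qquad\lambda=\frac\mu{100n^2},\qquad\tilde R=\alpha\beta\,\frac{1-e^{-\lambda d}}\lambda.$$

Where $\psi\ne0$, we have $\mu d\le20n^2$. Indeed, $\mu d\le4R\le4M$ if $i,j<\ell$, and $\mu\le1$ otherwise. Thus $\lambda d\le1/5$ there, and $0\le R-\tilde R\le R/10$. By (14),

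$$\sum_{\text{terms}}\ \sum\psi\tilde R\ge n^7.\tag{16}$$

The Gaussian kernel is positive definite, so on each block $e^{-\lambda d}$ is an inner product of two unit vectors, one depending on the row and one on the column. Also, $\alpha\beta/\lambda$ is $100n^2$ times a product whose two factors are at most one. By (15) and the Cauchy-Schwarz inequality,

$$\Big|\sum\psi\tilde R\Big|\le2800\,n^{7/2}\sum_{i,j}\sqrt{|\mathcal X_i||\mathcal Y_j|}\le8400(\ell+1)\,n^{13/2}.$$

Together with (16), this gives $N+2\ge c\sqrt n/\log n$, which proves the proposition. □

### 4.5. The Number of Cones

The three ranges can now be combined.

**Theorem 4.8.** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge3$ and $\epsilon>0$.*

(i) *The least number of second-order cones, of arbitrary dimensions, in a formulation of an $\epsilon$-approximation of $\mathcal D_k$ satisfies*

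$$k^{-C}(1+1/\epsilon)^{ck}\le N(k,\epsilon)\le Ck^5(1+1/\epsilon)^k.$$

*The upper bound is achieved by linear inequalities without additional variables.*

(ii) *For $r\ge2$, every $(N,r)$-formulation of an $\epsilon$-approximation of $\mathcal D_k$ satisfies*

$$\log N\ge ck\log(1+1/\epsilon)-Cr\log(k+k/\epsilon).$$

*Proof.* Part (ii) follows from Proposition 4.3 for $\epsilon\ge1$, and from Proposition 4.6 for $\epsilon\le\epsilon_0$. For $\epsilon_0<\epsilon<1$, an $\epsilon$-approximation is a $1$-approximation and $\log(1+1/\epsilon)$ is bounded, so Proposition 4.3 applies again.

The upper bound in (i) follows from Proposition 3.1, since $1+2/\epsilon\le(1+1/\epsilon)^2$. For the lower bound, part (ii) with $r=2$ gives

$$\log N(k,\epsilon)\ge(ck-2C)\log(1+1/\epsilon)-2C\log k.$$

This suffices when $k\ge k_0:=4C/c$. For $3\le k<k_0$, Proposition 4.7 and $N(k,\epsilon)\ge1$ give, for all $\epsilon>0$,

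$$N(k,\epsilon)\ge c'(1+1/\epsilon)^{1/5}\ge c'(1+1/\epsilon)^{k/(5k_0)},$$

with an absolute constant $c'>0$. Adjusting $c$ and $C$ completes the proof. □

## 5. CONCLUDING REMARKS

In approximating the semidefinite cone, additional variables and second-order cones of unlimited dimension together save at most a fixed power, up to polynomial factors in $k$, over a plain list of inequalities $x^TXx\ge0$. By Theorem 4.8(ii), the lower bound $(1+1/\epsilon)^{\Omega(k)}$ survives the addition of semidefinite blocks of order at most $c_\epsilon k/\log k$ when $\epsilon$ is fixed, and of order at most $ck$ when $\epsilon\le1/k$.

This limits what dimension-free iteration bounds can deliver through reformulation. For example, the update rule of [16] forces $\theta\le1/(5N)$, so that method needs at least $2N$ main iterations to halve the barrier parameter. On any second-order cone formulation of an $\epsilon$-approximation of $\mathcal D_k$, this is at least $k^{-C}(1+1/\epsilon)^{ck}$ iterations. The theorem does not bound the iteration count of methods with longer steps, or of formulations built for one particular objective.

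The constant $c$ obtained here is very small, and we have not tried to optimize it. The exact exponent of $1/\epsilon$ for a given $k$ is not determined by our results, even for $k=3$.
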